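# Learning Typical Finite Automata from Hidden Random Walks

Claude

*Autonomous unpublished manuscript*

We study a Markov chain whose transition matrix is chosen by an adversary and whose $n$ states each carry one random label. The learner sees the labels along a walk and nothing else. We show that $O(\log\log n)$ random bits per state make the label process learnable in total variation distance in quasi-polynomial time. No assumption is made on the transition matrix. The same bound holds for on-line prediction along a single walk, with no reset and no mixing assumption. We also show that polynomial time is impossible unless parity with noise in dimension $N$ can be solved in time $2^{\tilde O(\sqrt N)}$.

## 1. INTRODUCTION

Freund, Kearns, Ron, Rubinfeld, Schapire and Sellie [7] proved that a deterministic automaton with a worst-case graph and random state labels can be learned from a random walk. They concluded that the graph alone does not account for the hardness of passive learning. Their learner, however, is shown the input symbols, so it always knows which edge was taken.

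We ask whether the conclusion survives when the walk is hidden, as it is for a robot that has a sensor but no record of its own moves. The target is then a hidden Markov model. Our setting has two defining properties.

- The transition matrix is arbitrary. It may be dense, singular or slowly mixing, and it may have short cycles and very rare states.
- The only randomness in the target is one label per state, drawn once from an alphabet of polylogarithmic size. Most labels are therefore shared by about $n/\mathrm{polylog}\,n$ states.

Our main result is a quasi-polynomial time algorithm for this problem (Theorem 1). To our knowledge, all earlier algorithms of comparable speed either restrict the transitions, require the labels to be far more informative, or make queries. We extend the algorithm to a single unbroken walk (Theorem 7). We also give evidence that superpolynomial time is necessary (Theorem 8), in contrast with the case of a visible walk.

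The main combinatorial fact concerns the *signature* of a walk, which is its label sequence up to the moment when polylogarithmically many different groups of labels have appeared. If two distributions on the states generate nearly the same signatures, then they generate nearly the same futures. This holds for all pairs of distributions at once, including those chosen after the labels. A signature may be very long, because the walk can linger among a few states. We show that its distribution nevertheless has a short description.

The result has limits. Our hypothesis is not itself a Markov chain, the exponent in the running time is large, and the case of two labels remains open.

Sections 2 and 3 give the history and the definitions. Section 4 presents the combinatorics and then the algorithm, Section 5 removes the reset, and Section 6 gives lower bounds. The signature theorem is proved in Appendix A.

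## 2. HISTORY OF THE PROBLEM

Random labelings of fixed graphs were studied by Trakhtenbrot and Barzdin' [19]. The algorithm of [7] led to algorithms for probabilistic automata with distinguishable states [16, 5]. In all of these models the observed string determines the state. The recent work of Cheng [4] on random automata also concerns visible inputs.

For arbitrary labels, learning a hidden Markov model is at least as hard as learning parity with noise [12, 15]. Spectral methods succeed under nonsingularity assumptions that require at least as many symbols as states [15, 9]. With fewer symbols, generic models are determined by exact statistics of short windows [10]. For arbitrary models, average prediction error $\varepsilon$ in relative entropy is achievable with windows of length $O(\log n/\varepsilon)$, at a cost exponential in $1/\varepsilon$ [18].

The closest results are by Sharan, Kakade, Liang and Valiant [17] and by Bhaskara, Chen, Perreault and Vijayaraghavan [2]. The first assumes random sparse output distributions and a sparse, well-conditioned transition matrix with little mass on short cycles. The second allows short cycles, but assumes perturbed observations of dimension $n^{\Omega(1)}$ and again a sparse, well-conditioned matrix. Both exclude rare states, and both recover the parameters. In our generality the parameters are not identifiable, so we learn the process instead. For particular graphs, related questions are studied as scenery reconstruction [14].

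With conditional queries, arbitrary hidden Markov models can be learned [11, 13]. Our algorithm borrows two ideas from the query algorithm of Golowich, Liu and Shetty [8]: solving for representations of all prefixes at once, and measuring progress by a determinant. We also use Markov types [20], leave-one-out bounds on singular values as in [1], and a rescaling argument in the spirit of [6].

## 3. PRELIMINARIES

A *labeled chain* consists of a set $Q$ of $n\ge2$ states, a stochastic matrix $T$, and a labeling $\gamma:Q\to[q]$. A walk $s_0,s_1,\dots$ starts from a distribution $\pi$ and emits $y_t=\gamma(s_t)$ for $t\ge1$. We put $\pi_t=\pi T^t$.

Vectors are rows, except for the all-ones column $\mathbf 1$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Let $D_a$ be the diagonal indicator matrix of the states labeled $a$, and let $T_w=TD_{w_1}\cdots TD_{w_t}$ for a word $w$. For $\mu\in\mathbb R^Q$, let $P^\ell_\mu$ be the signed measure $w\mapsto\mu T_w\mathbf 1$ on $[q]^\ell$.

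**Definition 1** (after [19, 7]). A property holds for *uniformly almost all* chains if, for every $T$ and $\delta$, it holds with probability at least $1-\delta$ when the labels are independent and uniform in $[q]$.

In the *Reset Model*, the learner receives independent examples from $P=P^L_\pi$. Its hypothesis is a procedure that maps each prefix to a distribution on the next label. Such a procedure can both sample and evaluate a distribution $\hat P$ on $[q]^L$.

In the *No-Reset Model*, there is one infinite walk. At trial $t$ the learner outputs a distribution for $y_t$. Its *error* is the $\ell_1$ distance to the true conditional distribution of $y_t$ given $\gamma$ and the earlier labels.

The learner knows $n$, $q$ and the parameters $\varepsilon,\delta\le1/2$. Arithmetic operations have unit cost. Throughout,
$$\lambda=\log_2\big(nLq/(\varepsilon\delta)\big).$$

## 4. LEARNING IN THE RESET MODEL

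**Theorem 1.** *There are an absolute constant $c$ and an algorithm running in time $2^{O(\lambda^{13})}$ with the following property whenever $q\ge\lambda^c$. For uniformly almost all chains, and for every $\pi$, the algorithm outputs with probability at least $1-\delta$ a hypothesis within total variation distance $\varepsilon$ of $P^L_\pi$. The hypothesis runs within the same time bound.*

### 4.1. Combinatorics

Let $h=\lfloor\sqrt q\rfloor$. Divide the labels into $h$ groups, called *colors*, whose sizes differ by at most one. Each color contains at least $h$ labels.

**Definition 2.** The *$K$-signature* of a word is its shortest prefix containing $K$ different colors, or the whole word if there is no such prefix. We write $\mathrm{Sig}^\ell_\mu$ for the image of $P^\ell_\mu$ under this map.

**Theorem 2.** *There are $K=O(\lambda^6)$ and $C=2^{O(\lambda^4)}$ such that, if $h\ge300K$, uniformly almost all chains satisfy*
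$$\|P^\ell_\mu\|_1\le C\,\|\mathrm{Sig}^\ell_\mu\|_1+\varepsilon$$
*for all $\ell\le L$ and all $\mu\in\mathbb R^Q$ with $\|\mu\|_1\le1$.*

The proof is in Appendix A. We next describe the distribution of signatures.

**Definition 3.** A *type* $\theta$ on $K'$ vertices specifies a label for each vertex and a count in $\{0,\dots,L\}$ for each ordered pair of vertices. Consider the vertex sequences that start at vertex 1 and have these transition counts. Let $U_\theta$ be the distribution of the label word of a uniformly chosen such sequence. Types with no such sequence are omitted.

There are at most $q^{K'}(L+1)^{K'^2}$ types. Dynamic programming over the remaining counts computes $U_\theta(w)$ in time $(L+1)^{O(K'^2)}$.

**Lemma 3.** *Let $h\ge32K$ and $K'\ge2K+\log_2(n/(\eta\delta))$. For uniformly almost all chains, from every start state, the walk visits more than $K'$ distinct states during its signature with probability at most $\eta$. The other walks contribute $\sum_\theta c_\theta U_\theta$ to $\mathrm{Sig}^\ell_\mu$, where $\sum|c_\theta|\le\|\mu\|_1$, and $c_\theta\ge0$ if $\mu\ge0$.*

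*Proof.* Fix a walk. If it visits more than $K'$ states during its signature, its first $K'$ distinct states carry fewer than $K$ colors. At least half of them then repeat one of fewer than $K$ earlier colors. Each such repetition has conditional probability at most $2K/h\le1/16$. The event therefore has probability at most $2^{K'}16^{-K'/2}=2^{-K'}$ over the labels. Markov's inequality and a union bound over start states give the first claim.

Now stop each walk at the end of its signature, and group the stopped walks by $s_1$ and their transition counts. All sequences with these data have the same weight, the same last state and the same numbers of visits. Hence they are all stopped walks, and each group contributes a multiple of one $U_\theta$. ∎ (Lemma 3)

### 4.2. Algorithm

The algorithm first builds a family of tests and then uses them to build a predictor.

**Definition 4.** A *test at time $t$* is a function of $y_{t+1},\dots,y_L$ with values in $[0,1]$. Every family of tests includes the constant 1, which is the only test at time $L$. Let $S_t$ be the matrix whose $(s,\psi)$ entry is the expectation of test $\psi$ given $s_t=s$. The tests are *$(\zeta,\varepsilon_0)$-distinguishing* if, for all $t<L$ and all $\mu$ with $|\mu|\le\pi_t$ entrywise,
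$$\|\mu S_t\|_\infty\le\zeta\quad\Longrightarrow\quad\|P_\mu^{L-t}\|_1\le\varepsilon_0 .$$

**Lemma 4.** *Let $\lambda_0=\log_2(nLq/(\varepsilon_0\delta))$, and let $q$ be at least a suitable fixed power of $\lambda_0$. For uniformly almost all chains and every $\pi$, one can construct from examples, with probability at least $1-\delta/2$, a $(\zeta,\varepsilon_0)$-distinguishing family with at most $N$ tests at each time and $\zeta\le\varepsilon_0$. The quantities $N$ and $1/\zeta$, and the time to construct and evaluate the tests, are $2^{O(\lambda_0^{13})}$.*

*Proof.* Apply Theorem 2 with accuracy $\varepsilon_0/2$ and Lemma 3 with $\eta=(\varepsilon_0/6C)^4$, each with confidence parameter $\delta/2$. Then $K'=O(\lambda_0^6)$. Let $N$ be one more than the number of types. Fix $t$, and let $\omega=\mathrm{Sig}^{L-t}_{\pi_t}$, a distribution that we can sample.

We first find a mixture $\Phi=\sum p_\theta U_\theta$ such that, for all $\theta$,
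$$p_\theta\ge\eta/8N,\qquad \mathbf E_\omega[U_\theta/\Phi]\le1+\eta.\tag{1}$$
Here and below, ratios are read as zero where $\Phi$ vanishes.

To do so, maximize over the simplex the empirical mean of $\ln\Phi$ plus $(\eta/4N)\sum\ln p_\theta$. Examples on which all $U_\theta$ vanish contribute nothing. At the optimum, $\hat{\mathbf E}[U_\theta/\Phi]+\eta/(4Np_\theta)$ is the same for all $\theta$. Averaging with weights $p_\theta$ shows that this value is at most $1+\eta/4$.

The objective is strongly concave, so convex programming finds the weights to relative error $\eta/8$. This gives the empirical version of (1) with $1+\eta/2$ in place of $1+\eta$. On weights at least $\eta/8N$, the ratios are bounded and Lipschitz in the weights, with constants $\mathrm{poly}(N/\eta)$. Hoeffding's inequality and a grid of weight vectors now give (1) from $\mathrm{poly}(N/\eta)\log(L/\delta)$ examples.

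Our tests are the functions $p_\theta U_\theta/\Phi$, applied to the signature. We take $\zeta=\eta^2/8N$.

Let $|\mu|\le\pi_t$ and $\|\mu S_t\|_\infty\le\zeta$, and put $\nu=\mathrm{Sig}^{L-t}_\mu$. Split $\nu=\nu_0+\nu_1$ and $\omega=\omega_0+\omega_1$, where index 0 denotes walks with at most $K'$ states. Then $|\nu_i|\le\omega_i$ and $\|\omega_1\|_1\le\eta$. With sums taken over signatures, Lemma 3 and (1) give
$$\Big|\sum\nu\nu_0/\Phi\Big|\le\eta,\qquad \sum\omega\omega_0/\Phi\le1+\eta .$$
The second inequality implies $\|\Phi-\omega_0\|_1^2\le\sum(\Phi-\omega_0)^2/\Phi\le3\eta$. Hence
$$\sum\omega_0|\omega/\Phi-1|=\sum\omega_0(\omega/\Phi-1)+2\sum\omega_0(1-\omega/\Phi)_+\le2\eta+2\sqrt{3\eta}.$$
Since $|\nu|\le\omega$, we have $|\nu\nu_0/\Phi-\nu^2/\omega|\le\omega_0|\omega/\Phi-1|+\omega_1$ pointwise. Therefore
$$\|\nu\|_1^2\le\sum\nu^2/\omega\le4\eta+2\sqrt{3\eta}\le8\sqrt\eta .$$
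Thus $C\|\nu\|_1\le\varepsilon_0/2$, and Theorem 2 completes the proof. ∎ (Lemma 4)

Let $\psi_t^+$ be the vector of all tests at time $t$, followed, for each label $a$, by the tests at time $t+1$ multiplied by the indicator of $y_{t+1}=a$. Its matrix of expectations is
$$S_t^+=[\,S_t,\ (TD_aS_{t+1})_a\,].$$
For a vector $z$ of this shape, write $z^\circ$ for its first block and $z^a$ for the block of label $a$. The coordinate of the constant test is indicated by $(1)$.

The predictor is specified by positive definite matrices $\Sigma_0,\dots,\Sigma_{L-1}$. Put $\beta=16nL/\varepsilon$ and $\xi=\varepsilon/4L$. Suppose it has read $y=y_1\cdots y_t$, where $0\le t<L$, and had assigned probability $p_j$ to $y_j$. It solves the least squares problem
$$\text{minimize }\sum_{j=0}^t z_j\Sigma_j^{-1}z_j^\top\quad\text{subject to}\quad z_0^\circ(1)=1,\quad z_j^\circ=z_{j-1}^{y_j}/p_j\ \ (1\le j\le t).\tag{2}$$
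The constraints are always satisfiable, because they hold for the *true trajectory*
$$\bar z_j=\pi T_{y_1\cdots y_j}S_j^+/(p_1\cdots p_j).$$

If the minimum is at most $\beta^2$, the predictor normalizes the positive parts of the numbers $z_t^a(1)$ to a distribution, using the uniform distribution if all are zero. It mixes the result with the uniform distribution, which gets weight $\xi$.

If the minimum exceeds $\beta^2$, the predictor *defaults* and predicts uniformly from then on. A default at time $t$ defines vectors
$$u_j=z_j\Sigma_j^{-1/2}\big/\sqrt{\text{minimum}}\qquad(j\le t).$$
We put $u_j=0$ for $j>t$, and also when there is no default. Always $\|u_j\|\le1$.

To improve $\Sigma_j$, draw an example, feed its first $j$ labels to the predictor, and let the predictor generate the rest of the word itself. Define
$$G_j=\mathbf E[u_j^\top\psi_j^+],$$
where $u_j$ comes from this hybrid word and $\psi_j^+$ is evaluated on the real example. Given the first $j$ labels, $u_j$ is independent of the real walk. Consequently, for every vector $g$,
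$$gG_j=\mu S_j^+\quad\text{for some }\mu\text{ with }|\mu|\le\|g\|\,\pi_j,\tag{3}$$
namely $\mu(s)=\mathbf E[\langle g,u_j\rangle\,1\{s_j=s\}]$. For $j=0$ this $\mu$ is a multiple of $\pi$.

> 1. Construct the tests of Lemma 4. Set $\Sigma_j\leftarrow\zeta^2I$ for all $j$.
> 2. Estimate, to within $\varepsilon/8$, the probability of a default when the predictor generates the whole word. If the estimate is at most $\varepsilon/4$, output the predictor.
> 3. For every $j$, compute from fresh examples an empirical mean $\hat G_j$ within Frobenius distance $\zeta/(2\sqrt L)$ of $G_j$.
> 4. Set $\Sigma_j\leftarrow\Sigma_j+\hat G_j^\top\hat G_j$ for all $j$, and return to step 2.
>
> **FIG. 1.** Algorithm **Hidden**.

In the next two lemmas we assume that all estimates have the stated accuracy.

**Lemma 5.** *Algorithm* **Hidden** *makes at most $R=O(nL\log(nLqN/\zeta))$ updates.*

*Proof.* Consider a word $y$ at whose end the predictor defaults. The minimizer in (2) is the point of least norm in an affine space containing $\bar z$. Hence
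$$\sum_j\langle u_j,\bar z_j\Sigma_j^{-1/2}\rangle=\sqrt{\text{minimum}}>\beta .$$
Multiply by $\hat P(y)$ and sum over all such $y$. In term $j$, the denominator of $\bar z_j$ cancels the first $j$ factors of $\hat P(y)$. What remains is exactly the hybrid experiment. So whenever an update is made,
$$\sum_j\operatorname{tr}(G_j\Sigma_j^{-1/2})\ge\beta\varepsilon/8=2nL .$$
By (3), $G_j$ has rank at most $n$. Thus $\|G_j\Sigma_j^{-1/2}\|\ge2$ for some $j$. Then $\|\hat G_j\Sigma_j^{-1/2}\|\ge1$, and the update at least doubles $\det\Sigma_j$.

After $i$ updates, stack the $i$ matrices $\hat G_j$ belonging to one time $j$. The stack has squared Frobenius norm at most $i(q+1)N$. By (3), it is within squared Frobenius distance $i\zeta^2/4L$ of a matrix of rank at most $n$. Therefore
$$i\ln2\le\sum_j\ln\det(\Sigma_j/\zeta^2)\le nL\ln\big(1+i(q+1)N/\zeta^2\big)+i/4 ,$$
which gives the bound. ∎ (Lemma 5)

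**Lemma 6.** *Let $W=4\beta\sqrt R\,q/\xi$. The output is within total variation distance $5\varepsilon/8+2nL^2W\varepsilon_0$ of $P$.*

*Proof.* Let $y$ be a word of length $t<L$ on which no default has occurred, and let $(z_j)$ solve (2). Since $z_j\Sigma_j^{-1}z_j^\top\le\beta^2$, we can write
$$z_j=\zeta g_0+\sum_ig_i\hat G_j^{(i)},\qquad \sum_{i\ge0}\|g_i\|^2\le\beta^2,$$
where $i\ge1$ runs over the updates. By (3), there is $\mu_j$ with
$$|\mu_j|\le\beta\sqrt R\,\pi_j,\qquad\|z_j-\mu_jS_j^+\|\le2\beta\sqrt R\,\zeta .$$

Put $e_0=\mu_0-\pi$ and $e_j=\mu_j-\mu_{j-1}TD_{y_j}/p_j$. For $j\ge1$, the constraints and the bound $p_j\ge\xi/q$ give $|e_j|\le W\pi_j$ and $\|e_jS_j\|_\infty\le W\zeta$. Hence
$$\|P^{L-j}_{e_j}\|_1\le W\varepsilon_0.$$
The same bound holds for $j=0$, because $\mu_0$ is a multiple of $\pi$ and $z_0^\circ(1)=1$. Telescoping gives
$$\hat P(y)\,\mu_t-\pi T_y=\sum_{j=0}^t\hat P(y_1\cdots y_j)\,e_jT_{y_{j+1}\cdots y_t}.\tag{4}$$

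The vector $e_j$ depends on all of $y$, so we need a bound that is uniform in $e_j$. The measures $P_e^{L-j}$ form a space of dimension at most $n$. Choose an Auerbach basis $(\nu_i)$ of this space: each $\nu_i$ has $\ell_1$ norm one, and the coefficients of any element are bounded by its norm. Then
$$|e_jT_v\mathbf 1|\le W\varepsilon_0\sum_i|\nu_i(v)|,$$
where $\nu_i(v)$ is the mass of the words beginning with $v$. The right side sums to at most $nW\varepsilon_0$ over the words $v$ of any one length.

Multiply (4) by $TD_a\mathbf 1$, and sum over labels $a$ and non-defaulted words $y$ of length $t$. This yields
$$\sum_{y,a}|\hat P(y)z_t^a(1)-P(ya)|\le2nLW\varepsilon_0 .$$
Taking positive parts does not increase this sum. Also, if $v\ge0$ and $p$ is a distribution, the normalization of $v$ is within total variation distance $\|v-\rho p\|_1/\rho$ of $p$, for any $\rho>0$. We use this with $\rho=P(y)$. It shows that the one-step total variation errors, summed with weights $P(y)$, are at most $2nLW\varepsilon_0+\xi$.

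Finally, couple $P$ and $\hat P$ one label at a time. Summing over $t$ and adding the default probability, which is at most $3\varepsilon/8$, proves the lemma. ∎ (Lemma 6)

*Proof of Theorem 1.* Take $\varepsilon_0=2^{-b\lambda}$. Then $R=O(nL(b\lambda)^{13})$ and $nL^2W=O(n^2L^4q\sqrt R/\varepsilon^2)$. For a large absolute constant $b$, the bound of Lemma 6 is at most $\varepsilon$. By Hoeffding's inequality, $2^{O(\lambda^{13})}$ examples make all estimates accurate with probability at least $1-\delta/2$. The remaining work is linear algebra in dimension $2^{O(\lambda^{13})}$. The properties required of the labeling do not involve $\pi$. ∎ (Theorem 1)

## 5. LEARNING WITHOUT A RESET

**Theorem 7.** *Let $\lambda'=\log_2(nq/(\varepsilon\delta))$, and let $q$ be at least a suitable fixed power of $\lambda'$. There is an algorithm in the No-Reset Model that uses time $2^{O(\lambda'^{13})}$ per trial. For uniformly almost all chains, its expected average error over the first $t$ trials is at most $\varepsilon$ for every $t\ge t_0$, where $t_0=2^{O(\lambda'^{13})}$.*

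*Proof.* It suffices to obtain error $O(\varepsilon)$. Let $\alpha=\varepsilon^2/n$, and cut the walk into blocks of length $L=\lceil\varepsilon^{-2}\ln(n/\alpha)\rceil$. Suppose **Hidden**, with accuracy $\alpha$ and confidence parameter $\min(\alpha,\delta)$, uses $m$ examples. Fix a labeling for which Theorem 1 holds.

After $i$ blocks, draw $m$ of them with replacement and run **Hidden**. Use its hypothesis $\hat P$ on the next block, or the uniform hypothesis if it exceeds its time bound. Let $\hat\pi$ be the empirical distribution of the start states of the first $i$ blocks. We claim that
$$\mathbf E\|\hat P-P^L_{\hat\pi}\|_1=O(\alpha)\quad\text{once } i\ge\mathrm{poly}(m,n,1/\alpha).$$

Give each state an infinite stack of independent blocks starting there, and generate the walk by taking blocks from the stacks. First fix how many blocks are taken from each stack, with total $i$. The $m$ draws are then within total variation distance $m^2/i$ of independent examples from the corresponding $P^L_{\hat\pi}$. The failure probability of **Hidden**, as a function of the stacks, thus has mean at most $\alpha+m^2/i$. It changes by at most $m/i$ when one block changes. By McDiarmid's inequality, it exceeds its mean by $\alpha$ with probability at most $\exp(-2\alpha^2i/m^2)$. A union bound over the at most $(i+1)^n$ choices of counts proves the claim.

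Let $x$ be the start state of the next block, and $P_x$ the law of a block from $x$. Let $\pi'=(1-\alpha)\hat\pi+\alpha\cdot\mathrm{uniform}$. The relative entropy of $P_x$ with respect to $P^L_{\pi'}$ is at most $\ln(n/\alpha)$. Its expected relative entropy with respect to the law of the block given the observed past is at most $\ln n$. By the chain rule and Pinsker's inequality, the predictions of $P^L_{\pi'}$ have expected average error $O(\varepsilon)$ on the block.

At each position, the predictions of $\hat P$ and $P^L_{\pi'}$ differ by at most $2\|\hat P-P^L_{\pi'}\|_1$ on average under $P^L_{\pi'}$. If $\hat\pi(x)\ge\varepsilon/n$, then $P_x\le(2n/\varepsilon)P^L_{\pi'}$. Such blocks therefore contribute an additional expected error $O(\alpha n/\varepsilon)=O(\varepsilon)$. Finally, among the first $I$ blocks, at most $\varepsilon I+n$ have $\hat\pi(x)<\varepsilon/n$, since each state accounts for at most $\varepsilon I/n+1$ of them. ∎ (Theorem 7)

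## 6. LOWER BOUNDS

### 6.1. Polynomial Time

In *parity with noise*, one must distinguish examples $(a,\langle a,A\rangle\oplus e)$ from uniformly random examples. The secret $A$ and the vectors $a$ are uniform in $\{0,1\}^N$, and $\Pr[e=1]=1/10$. The fastest algorithm we know of takes time $2^{O(N/\log N)}$ [3].

**Theorem 8.** *Let $q=q(n)$ be efficiently computable, with $2\le q\le\mathrm{polylog}\,n$. Suppose the guarantee of Theorem 1, with $\delta=1/10$, is achievable in time $\mathrm{poly}(n,L,1/\varepsilon)$. Then parity with noise can be solved in time $2^{O(\sqrt N\log^4N)}$.*

*Proof.* By padding, let $N=k^2-1$ with $k=2^\ell$. Index the secret by pairs $(u,v)$ of $\ell$-bit strings, and put $A_{00}=0$. Let $n=2^{k\ell^4}$ and $L=n^2$.

A *gadget* remembers a stage in $\{1,\dots,\ell\}$, initially 1, and a bit $b$, initially 0. In each round it does the following.

1. It emits 0, chooses $u$ uniformly, and spells out $u$.
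2. It chooses $v$ uniformly, replaces $b$ by $b\oplus A_{uv}$, forgets $u$, and spells out $v$.
3. It advances the stage with probability $1/n$.

On leaving the last stage, it emits 1 and then repeats the bit $b\oplus e$ forever. The gadget needs $O(k\ell^2)$ states, each with an intended label.

Our chain enters one of $\Theta(n/k\ell^2)$ gadgets uniformly at random. The gadgets have independent uniform secrets. A gadget receives its intended labels with probability $2^{-O(k\ell^3)}$, so with probability $1-o(1)$ some gadget does. The reduction draws the labels, assigns the unknown secret to the first such gadget, and chooses all other secrets itself.

To simulate the special gadget, draw its number $t$ of rounds. If $t>L$, no example is needed. Otherwise, take an example with vector $a$. Draw $t$ uniform pairs, conditioned on the counts of the nonzero pairs having parities $a$, and finish with the bit of the example. This is a conditioned walk on the cube, which can be sampled by dynamic programming on Hamming distance.

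The nontrivial eigenvalues of that walk have modulus at most $1-2/k^2$. So for $t\ge N^3$ its endpoint is within $2^{-N}$ of uniform. Moreover, $\Pr[t<N^3]\le(N^3/n)^\ell$. The simulation error is thus $n^{-\omega(1)}$ per example.

Uniformly random examples simulate a known distribution $P_0$, in which the special gadget has noise rate $1/2$. The markers make the output of that gadget uniquely parsable, so the true $P$ is at total variation distance at least $0.3/n$ from $P_0$. Run the learner with $\varepsilon=1/20n$. If it succeeds on $P$, the set $\{\hat P>P_0\}$ has probability at least $0.2/n$ larger under $P$ than under $P_0$. Testing for this gap on $O(n^2)$ fresh simulated examples distinguishes the two cases in time $\mathrm{poly}(n)$. ∎ (Theorem 8)

### 6.2. Homing Sequences

Theorem 7 does not use homing sequences. Freund et al. [7, Section 5.1] left open whether uniformly almost all binary automata have homing sequences of logarithmic length. They do not.

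For each $x\in\{0,1\}^k$, take $2^k+1$ copies of the $k$-state string-matching automaton that waits for an occurrence of $x$. Arrange all copies in a cycle, so that an occurrence leads to the start of the next copy. Under every binary labeling, two copies for $x$ have identical labels. An input that avoids $x$ produces the same output from their start states and ends in different states. A homing sequence must therefore contain every $x$, and has length at least $2^k=\Omega(\sqrt{n/\log n})$.

## APPENDIX A

### Proof of Theorem 2

We follow a subspace that approximately contains the effect of every $\mu$ on the current state, up to what the signature already reveals. During a short stretch of the walk, either a constant fraction of this subspace becomes visible or a constant fraction fades. Lemmas 9 and 10 supply the first alternative for independently labeled layers. Lemma 11 finds such layers inside an arbitrary chain, and Lemma 12 turns the two alternatives into a loss of dimension.

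Let $\mathrm{rk}_\kappa(X)$ be the number of singular values of $X$ that are at least $\kappa$. We use three elementary facts about a matrix $X$ with $\rho\le n$ rows.

**(F1)** If $A$ is $\rho\times\rho$, then $\mathrm{rk}_{\kappa\kappa'}(AX)\ge\mathrm{rk}_\kappa(X)+\mathrm{rk}_{\kappa'}(A)-\rho$. This follows from the min–max principle.

**(F2)** Some $\mathrm{rk}_\kappa(X)$ rows of $X$ form a matrix with least singular value at least $\kappa/n$. Indeed, let the columns of $U$ be the corresponding left singular vectors, and let $U_S$ be a maximal square submatrix of largest absolute determinant. By Cramer's rule the entries of $UU_S^{-1}$ are at most 1 in modulus, so $\|U_S^{-1}\|\le n$. Also $X_SX_S^\top\succeq\kappa^2U_SU_S^\top$.

**(F3)** If each of $j$ rows is at distance at least $d$ from the span of all other rows, then $\mathrm{rk}_{d/n}(X)\ge j$. To see this, consider the largest coefficient of a unit combination of those rows.

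**Lemma 9.** *Let $S$ be a set of size $\rho\le n$, partitioned into $S'$ and $S''$. Fix a matrix $W$ with rows $w_s$, and fix vectors $b_s$, for $s\in S$. Let the $a_s$ be independent and uniform in a set of at least $h$ labels, and let $Y$ have rows $b_s+e_{a_s}\otimes w_s$, where $e_a$ is a standard basis vector. Then*
$$\mathbf E\,\mathrm{rk}_{\kappa/5n^3}(Y)\ge\mathrm{rk}_\kappa(W[S'])+\mathrm{rk}_\kappa(W[S''])-3\rho/h .$$

*Proof.* Choose $R'\subseteq S'$ and $R''\subseteq S''$ by (F2), and let $d=\kappa/5n^2$. Call a label $a$ *low* for $s$ if $b_s+e_a\otimes w_s$ is at distance less than $d$ from the span of the other rows of $Y$. The set of low labels is independent of $a_s$. Let $m_s$ be its size.

For each $s\in R'$ with $m_s\ge1$, fix one low label $a^0$. For every other low label $a$, the vector $(e_a-e_{a^0})\otimes w_s$ is within $2d$ of the row space of $Y$. By the choice of $R'$, every unit combination of these vectors has norm at least $\kappa/n$.

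If there were $\rho+1$ such vectors, some unit combination would be orthogonal to the row space. Its norm would be at most $2d\sqrt{\rho+1}<\kappa/n$, a contradiction. So $\sum_{R'}(m_s-1)\le\rho$, and likewise for $R''$.

The expected number of $s\in R'\cup R''$ whose actual label is low is therefore at most $3\rho/h$. Now apply (F3). ∎ (Lemma 9)

From now on $k=\lceil\log_2n\rceil$, and
$$\sigma=\frac1{10^4nq^k},\qquad\Lambda=100\Big(k^2+k\ln(100n^2)+\ln\frac1\sigma\Big),\qquad\kappa=\Big(\frac{e^{-\Lambda}}{5n^3}\Big)^k .$$
Thus $\ln(1/\kappa)=O(\lambda^3)$.

**Lemma 10.** *Let $h\ge300k$. Let $V_0,\dots,V_k$ have size at most $n$, and for $0\le j<k$ let $F_j$ be a fixed $V_j\times V_{j+1}$ matrix of norm at most $100n$. Suppose that, for some diagonal $0/1$ matrices $E_j$,*
$$\mathrm{rk}_\sigma(F_0E_1F_1\cdots F_{k-1}E_k)\ge\rho .$$
*Label all elements of $V_1,\dots,V_k$ independently, those of $V_j$ uniformly from a set of at least $h$ labels. Let $Y$ have a column $F_0D_{a_1}F_1\cdots F_{k-1}D_{a_k}\mathbf 1$ for each sequence $a$ of labels. Then $\mathrm{rk}_\kappa(Y)\ge\rho/2$ with probability at least $0.96$.*

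*Proof.* A *system* of size $p$ is a sequence of sets $S_j\subseteq V_j,\dots,S_k\subseteq V_k$, each of size $p$. Its *cost* is
$$\sum_{i=j}^{k-1}\ln\frac{(100n)^p}{|\det F_i[S_i,S_{i+1}]|}.$$
The given product has a $\rho\times\rho$ minor of modulus at least $(\sigma/n)^\rho$. By the Cauchy–Binet formula, there is a system $S_0,\dots,S_k$ of size $\rho$ and cost at most $\rho(k\ln(100n^2)+\ln(1/\sigma))$.

Put $W_k=\mathbf 1$ and $W_{j-1}=[F_{j-1}D_aW_j]_a$, so that $W_0=Y$. Put $\kappa_j=(e^{-\Lambda}/5n^3)^{k-j}$. We claim that every system $S_j,\dots,S_k$ of size $p\le2^{k-j}$ and finite cost satisfies
$$\mathbf E\,\mathrm{rk}_{\kappa_j}(W_j[S_j])\ge p-(k-j)\Big(\frac3h+\frac k\Lambda\Big)p-\frac{\text{cost}}\Lambda .\tag{5}$$

This is clear for $j=k$. Consider a system starting at $j-1$, and split $S_j$ into two parts of size at most $2^{k-j}$. Successive Laplace expansions split $S_{j+1},\dots,S_k$ compatibly, losing a factor of at most $2^p$ in each determinant. We obtain two systems starting at $j$, whose total cost exceeds that of $S_j,\dots,S_k$ by at most $kp$.

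Condition on all labels outside $S_j$. This fixes $W_j$. With $A=F_{j-1}[S_{j-1},S_j]$, the matrix $A^{-1}W_{j-1}[S_{j-1}]$ has the form required in Lemma 9, with the states of $V_j\setminus S_j$ supplying the vectors $b_s$. At most $\Lambda^{-1}\ln((100n)^p/|\det A|)$ singular values of $A$ are below $e^{-\Lambda}$. Lemma 9, (F1), and the induction hypothesis for the two systems now give (5) for $j-1$.

At $j=0$, the right side of (5) is at least $0.98\rho$. Since $Y[S_0]$ has $\rho$ rows, Markov's inequality finishes the proof. ∎ (Lemma 10)

We now return to the chain. Assume that $h\ge300K$ and $K\ge k^2$. Fix a horizon $\ell$, and run a *reference walk* of length $\ell$ from a uniform state, independently of $\gamma$.

*Phase $i$* ends when $ik$ colors have appeared. We consider only $ik\le K$. Let $w_i$ be the word emitted up to the end of phase $i$. If the horizon arrives first, this phase and all later ones are *unfinished*, and $w_i$ is the whole word.

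Let $\mathcal G_i$ consist of $w_i$, the set of all states whose colors occur in $w_i$, and the labels of those states. Given $\mathcal G_i$, the other states have independent uniform labels among the unused colors, independently of the walk. The reason is that the conditioning requires nothing of their labels except that they avoid the used colors.

Let $w$ be the word emitted during phase $i$, and $p(w)$ its probability given $\gamma$ and $w_{i-1}$. Define $M_i=T_w/p(w)$, and put $M_i=0$ for an unfinished phase. This matrix is determined by $\mathcal G_i$. The possible words of a finished phase are prefix-free, so
$$\mathbf E[M_i\mathbf 1\mid\gamma,w_{i-1}]\le\mathbf 1 .\tag{6}$$
Write $\|B\|_{2,1}$ for the sum of the Euclidean norms of the columns of $B$. By (6), right multiplication by $M_i$ increases neither $\|\cdot\|_1$ nor $\|\cdot\|_{2,1}$ in conditional expectation.

Put $X_i=M_1\cdots M_i$. For a finished phase, this is $T_{w_i}$ divided by the reference probability of $w_i$. Hence $\|\mu X_i\|_1\le n$ whenever $\|\mu\|_1\le1$.

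A finished phase has $k$ new colors. We define the following objects for such a phase.

- The *coarse word* $u$ is obtained from $w$ by replacing each label of a new color by that color. Its probability given $\gamma$ and $w_{i-1}$ is $p(u)$.
- The sequence $a(w)$ lists the labels at the first occurrences of the new colors.
- The entry $N_{u,a}(s,s')$ is the probability that a walk from $s$ has coarse word $u$, has labels $a$ at these first occurrences, and ends at $s'$.
- The matrix $H_i$ has a column $N_{u,a}\mathbf 1/p(u)$ for each $a$. For an unfinished phase we put $H_i=0$.
- The phase is *clean* if each new color occurs in $w$ with only one label. We then put $M_i^\circ=N_{u,a(w)}/p(w)$, which is entrywise at least $M_i$.

Let $B$ be an $r\times n$ matrix determined by $\mathcal G_{i-1}$, where $1\le r\le n$, and put $b=\|B\|_{2,1}$.

**Definition 5.** Phase $i$ is *revealing* for $B$ if $b>0$, $\|BM_i\|_{2,1}\le100b$, and $\mathrm{rk}_{\kappa b}(BH_i)\ge r/4$.

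It is *fading* for $B$ if it is clean, $b>0$, and $\mathrm{rk}_{b/100n}(BM_i^\circ)<\lceil r/2\rceil$. In that case, let $\Pi$ be an orthogonal projector of rank at least $r/2$ with $\|\Pi BM_i^\circ\|\le b/100n$. We also call the phase fading, with $\Pi=I$, if it is unfinished or $b=0$. In all other cases $\Pi=0$.

These notions and the choice of $\Pi$ depend only on $\mathcal G_i$.

**Lemma 11.** *Given $\mathcal G_{i-1}$, phase $i$ is revealing or fading for $B$ with probability at least $0.92$. Moreover,*
$$\mathbf E\big[\|(I+\Pi)BM_i\|_{2,1}\mid\mathcal G_{i-1}\big]\le1.02\,b .$$

*Proof.* Assume $b>0$. Start the phase from any state, and consider the first $k$ distinct states on the walk whose labels are not fixed by $\mathcal G_{i-1}$. If their colors are distinct, a finished phase is clean. Each unused color has conditional probability at most $4/h$. So from every state, a finished phase that is not clean has probability at most $2k^2/h\le0.01$.

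A clean word $w$ is determined by $u$ and $a(w)$, and all other words with these data are unclean. Hence
$$\mathbf E\big[1\{\text{clean}\}(M_i^\circ-M_i)\mathbf 1\mid\mathcal G_{i-1}\big]\le0.01\cdot\mathbf 1 .$$
In a finished fading phase, $\|\Pi BM_i\|_{2,1}\le b/100+\|B(M_i^\circ-M_i)\|_{2,1}$. Together with (6), this proves the second claim.

For the first claim, condition further on the coarse word $u$ of a finished phase and on the sets $V_1,\dots,V_k$ of states having the new colors, in order of appearance. The labels inside these disjoint sets are still independent and uniform within their colors. Cutting the walk at the first occurrences gives
$$N_{u,a}=N_0D_{a_1}N_1\cdots N_{k-1}D_{a_k}.$$
The nonnegative matrices $N_j$ and the number $p(u)$ are fixed by the conditioning. This is the purpose of the coarse word: later visits to a new color do not inspect its labels.

Put $f_k=\mathbf 1$ and $f_j=N_jf_{j+1}$. Define
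$$F_0=\frac{BN_0\operatorname{diag}(f_1)}{b\,p(u)},\qquad F_j=\operatorname{diag}(f_j)^{-1}N_j\operatorname{diag}(f_{j+1})\quad(1\le j<k),$$
with zero rows where $f_j$ vanishes. For $j\ge1$ these matrices are substochastic, and
$$BN_{u,a}=b\,p(u)\,F_0D_{a_1}F_1\cdots F_{k-1}D_{a_k}.$$

Each of the following events has probability at most $0.01$ given $\mathcal G_{i-1}$.

1. The phase is finished but not clean.
2. $\|BM_i\|_{2,1}>100b$. This follows from (6).
3. $\|F_0\|_{2,1}>100$. The coarse words are prefix-free, so this norm has expectation at most 1.
4. The phase is clean and $p(w)<p(u)/(100q^k)$. Each $u$ has at most $q^k$ clean words.

Suppose none of these occurs and the phase is not fading. Then the hypotheses of Lemma 10 hold with $\rho=\lceil r/2\rceil$, as witnessed by $E_j=D_{a_j(w)}$. Whether those hypotheses hold for *some* matrices $E_j$ depends only on the $F_j$, and so is fixed by our conditioning. The probability that they hold and the conclusion fails is therefore at most $0.04$. Since $BH_i=bY$, the conclusion makes the phase revealing. ∎ (Lemma 11)

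An *epoch* is a run of $m$ consecutive phases. Put $\tau=20n^22^{-m/11}$ and $v(\mu)=\|\mathrm{Sig}^\ell_\mu\|_1$. Distances to subspaces are measured in $\ell_1$.

**Lemma 12.** *Let $\mathcal E\subseteq\mathbb R^n$ be a subspace determined by $\mathcal G_j$. There is a subspace $\mathcal E'$ determined by $\mathcal G_{j+m}$ such that*
$$\mathbf E[\dim\mathcal E'\mid\mathcal G_j]\le\tfrac{13}{14}\dim\mathcal E .$$
*Furthermore, for every $\gamma$ and every $\mu$ with $\|\mu\|_1\le1$, the quantities $d=\mathbf E[\mathrm{dist}(\mu X_j,\mathcal E)\mid\gamma]$ and $d'=\mathbf E[\mathrm{dist}(\mu X_{j+m},\mathcal E')\mid\gamma]$ satisfy*
$$d'\le d+(100m/\kappa)\,(d+v(\mu))+\tau .$$

*Proof.* Number the phases of the epoch $1,\dots,m$, and shift the indices of $X$ accordingly. Let $r=\dim\mathcal E$. If $r=0$, take $\mathcal E'=\{0\}$. Otherwise let the rows of $B_0$ be an orthonormal basis of $\mathcal E$, so that $\|B_0\|_{2,1}\le n$. Define
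$$B_i=(I+\Pi_i)B_{i-1}M_i,$$
where $\Pi_i$ is the projector of Definition 5 for $B_{i-1}$. Then $B_i=A_iB_0M_1\cdots M_i$, where $A_i=(I+\Pi_i)\cdots(I+\Pi_1)$. There are three cases.

(a) *Some phase $i$ is revealing for $B_{i-1}$.* Take the first such $i$. Let $\Pi^*$ project onto the left singular vectors of $B_{i-1}H_i$ with singular values at least $\kappa b$, where $b=\|B_{i-1}\|_{2,1}$. Its rank is at least $r/4$. Let $\mathcal E'$ be the row space of $(I-\Pi^*)B_{i-1}M_i\cdots M_m$.

(b) *No phase is revealing, at least $m/2$ are fading, and $\|B_m\|_{2,1}\le10n(1.02)^m$.* Here $\det A_m\ge2^{rm/4}$ and $\|A_m\|\le2^m$. So at least $r/7$ singular values of $A_m$ are at least $2^{m/8}$. Choose an orthogonal projector $\Pi^*$ of rank at least $r/7$ with $\|\Pi^*A_m^{-1}\|\le2^{-m/8}$. Let $\mathcal E'$ be the row space of $(I-\Pi^*)B_0M_1\cdots M_m$.

(c) *Otherwise,* let $\mathcal E'$ be the row space of $B_0M_1\cdots M_m$.

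By Lemma 11 and Markov's inequality, case (c) has probability at most $0.16+0.1<1/2$. In the other cases the dimension drops by at least $r/7$. This proves the first claim.

Now fix $\gamma$ and $\mu$. Write $\mu X_0=cB_0+e_0$ with $\|e_0\|_1$ minimal. Then $\|c\|\le2n$. Put $e_i=e_0M_1\cdots M_i$. By (6), $\mathbf E[\|e_i\|_1\mid\gamma]\le d$. It remains to bound the part of $cB_0M_1\cdots M_m$ removed by $\Pi^*$.

In case (b), this part is $c\Pi^*A_m^{-1}B_m$. Its $\ell_1$ norm is at most $2n\cdot2^{-m/8}\cdot10n(1.02)^m\le\tau$.

In case (a), put $c'=cA_{i-1}^{-1}$, so that $c'B_{i-1}=\mu X_{i-1}-e_{i-1}$. Then
$$\|c'\Pi^*B_{i-1}M_i\|_1\le100b\,\|c'\Pi^*\|\le\frac{100}\kappa\big(\|\mu X_{i-1}H_i\|_1+\|e_{i-1}H_i\|_1\big).$$
Multiplication by the later matrices $M$ does not increase the expectation of the left side. Because the coarse words are prefix-free, $\mathbf E[\|e_{i-1}H_i\|_1\mid\gamma]\le d$. Finally,
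$$\mathbf E[\|\mu X_{i-1}H_i\|_1\mid\gamma]=\sum_{w',u,a}|\mu T_{w'}N_{u,a}\mathbf 1|\le v(\mu),$$
where $w'$ runs over the possible words preceding the phase. The inequality holds because the triples $(w',u,a)$ describe disjoint sets of signatures. Summing over the $m$ possible values of $i$ proves the second claim. ∎ (Lemma 12)

*Proof of Theorem 2.* Choose $J=O(\lambda)$ with $2n^2(13/14)^J\le\varepsilon\delta/L$. Put $C_1=102m/\kappa$, and choose $m\ge k$ with $C_1^J\tau\le\varepsilon/2$. Since $\ln(1/\kappa)=O(\lambda^3)$, we can take $m=O(\lambda^4)$. Let $K=kmJ=O(\lambda^6)$.

Start with $\mathcal E_0=\mathbb R^n$, and apply Lemma 12 to $J$ consecutive epochs. The resulting subspaces do not depend on $\mu$. Each epoch multiplies $d+v(\mu)+\tau$ by at most $C_1$, and initially $d=0$. Thus, for every $\gamma$ and every $\mu$ with $\|\mu\|_1\le1$,
$$\mathbf E[\|\mu X_{mJ}\|_1\mid\gamma]\le C_1^J\,v(\mu)+\varepsilon/2+n\Pr[\mathcal E_J\ne\{0\}\mid\gamma].$$
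We have $\mathbf E\dim\mathcal E_J\le n(13/14)^J$. By Markov's inequality, the last term is at most $\varepsilon/2$ except with probability $\delta/L$ over $\gamma$.

Words with fewer than $K$ colors are their own signatures, and contribute at most $v(\mu)$ to $\|P^\ell_\mu\|_1$. The extensions of a signature $w$ with $K$ colors contribute at most $\|\mu T_w\|_1$. The sum of these norms is $\mathbf E[\|\mu X_{mJ}\|_1\mid\gamma]$. Hence
$$\|P^\ell_\mu\|_1\le(1+C_1^J)\,v(\mu)+\varepsilon .$$
A union bound over $\ell\le L$ gives the theorem, with $C=1+C_1^J=2^{O(\lambda^4)}$. ∎ (Theorem 2)
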